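# Exact Sparsity and a Phase Transition for Convex Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the Convex-NMF approximation $X\approx XWG^T$ fits, and how sparse its optimal factors are, when $X$ consists of $n$ Gaussian samples in dimension $p$ and the number of factors satisfies $1\ll k\ll n$. When $n/p$ tends to a limit below 2, the matrix $W$ is asymptotically a weighted cluster indicator, while the fraction of nonzero entries of $G$ converges to an explicit constant strictly between $1/2$ and $1$. The same constant gives the exact asymptotic fit. When the limit is above 2, Convex-NMF fits as well as the singular value decomposition. For isotropic data, the squared norm explained per factor jumps at the threshold from $3$ to $3+2\sqrt2$. We also find the corresponding limits for Cluster-NMF and K-means.

**Index Terms**

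Nonnegative Matrix Factorization, Sparsity, Random Matrices, Phase Transition

## I. Introduction

Sign constraints are a common way to make a low-rank approximation interpretable. Nonnegative matrix factorization (NMF) [1] imposes them on both factors of a nonnegative matrix. Ding, Li and Jordan [2] carried the idea over to data of mixed sign. For a $p\times n$ matrix $X$ they introduced

$$\text{Semi-NMF: } X\approx FG^T,\qquad \text{Convex-NMF: } X\approx XWG^T,\qquad \text{Cluster-NMF: } X\approx XGG^T,$$

where $W$ and $G$ are nonnegative $n\times k$ matrices. In accuracy, all three lie between K-means and the singular value decomposition (SVD). Convex-NMF is a close relative of archetypal analysis [3], and Cluster-NMF has the form of projective NMF [4].

One attraction of Convex-NMF is that it produces zeros without a penalty. The argument in [2, Section IV] starts from the case $X^TX=I$, where coordinate vectors give an optimal solution. It suggests that both $W$ and $G$ stay sparse in general, and more so for flatter spectra. The experiments in [2] show something more specific. On seven datasets with 2 to 20 classes, the fraction of entries of $G$ counted as nonzero stays between 0.48 and 0.65, whereas a hard clustering would give $1/k$. We ask what this fraction is at the global optimum when $k$ is large, and where that optimum lies between K-means and the SVD.

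Earlier theory covers neighboring problems. Gillis and Kumar [5] showed that Semi-NMF with $k$ factors is at least as accurate as the SVD with $k-1$. Javadi and Montanari [6] proved recovery guarantees for a regularized archetypal analysis. Closest to our work, Montanari and Richard [7] found the exact asymptotics of nonnegative principal component analysis in Gaussian noise. This is the case $k=1$ of all three factorizations, and they left several components to future work. We know of no earlier exact result on the fit or sparsity of Convex-NMF with many factors on random data.

We answer both questions for Gaussian data with a general well-conditioned covariance. The answers are governed by the smallest value of $\|X\mathbf w\|$ over nonnegative unit vectors, a restricted singular value in the sense of [8]. It vanishes at Wendel's threshold $n=2p$ [9]. Below the threshold, nonnegativity acts as an $\ell_1$ constraint, an effect known for regression from Slawski and Hein [10]. Here it forces one side of most rank-one terms to be sparse, and this allows us to bound the nonconvex objective by an explicit dual certificate.

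Section II states the results. Section III determines the fit and Section IV the sparsity. Section V draws some consequences, and Section VI concludes.

## II. Convex-NMF on Gaussian Data

### A. The model

Let $X=\Sigma^{1/2}A$, where $A\in\mathbb R^{p\times n}$ has independent $N(0,1/p)$ entries. The matrix $\Sigma$ is deterministic with $\operatorname{Tr}\Sigma=p$. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to the law of a random variable $S$. Throughout,

$$n/p\to\alpha\in(0,\infty),\qquad k\to\infty,\qquad k/n\to0.$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $x_\pm=\max(\pm x,0)$, applied entrywise. The squared norm explained by an $n\times n$ matrix $M$ is

$$\Gamma(M)=\|X\|^2-\|X-XM\|^2=2\langle X,XM\rangle-\|XM\|^2. \tag{1}$$

Let $e_{\rm cnvx}=\sup_{W,G\ge0}\Gamma(WG^T)/k$. Define the optimal explained squared norm per factor in the same way for K-means, Cluster-NMF, Semi-NMF and the SVD. Then

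$$e_{\rm km}\le e_{\rm clus}\le e_{\rm cnvx}\le e_{\rm semi}\le e_{\rm svd}.$$

Put $\tau^2=\operatorname{Tr}\Sigma^2/p^2$ and $a=\lim n\tau^2=\alpha\,\mathbb ES^2$. For $\alpha<2$ define $c\in(0,1)$ by

$$c^2=\max_{\lambda\ge0}\Big\{\mathbb E\frac{\lambda S}{\lambda+S}-\frac{\lambda\alpha}2\Big\}. \tag{2}$$

With $z$ standard normal, define $t>0$ and $\theta\in(1/2,1)$ by

$$t=(1-c^2)\,\mathbb E(z+t)_+,\qquad \theta=\mathbb P(z+t>0). \tag{3}$$

The equation for $t$ has a unique solution because its right side is a contraction.

### B. Results

We abbreviate "with probability tending to one" to w.h.p.

**Theorem 1:** The following limits hold in probability. For every $\alpha$, $e_{\rm km}\to1$.

(A) If $\alpha<2$, then $e_{\rm cnvx}\to1+a\theta$ and $e_{\rm clus}\to1$.

(B) If $\alpha>2$, then $e_{\rm svd}-e_{\rm cnvx}\to0$ and $e_{\rm svd}-e_{\rm clus}\to0$.

By rescaling, we may assume that the columns of $W$ have unit norm, so that $\|W\|^2=k$.

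**Theorem 2:** Let $\alpha<2$ and $\varepsilon_n\to0$. W.h.p. the following hold uniformly over all $W,G\ge0$ such that $W$ has unit columns and $\Gamma(WG^T)\ge(1+a\theta-\varepsilon_n)k$.

(A) $W$ is within squared distance $o(k)$ of a nonnegative matrix with at most one nonzero entry in each row.

(B) The empirical distribution of the entries of $G/\tau$ converges weakly to the law of $(z+t)_+$.

(C) If $G$ is optimal for the given $W$, then $G$ has $(\theta+o(1))nk$ nonzero entries.

For $\alpha<2$ a global optimum exists w.h.p. by Proposition 4 below, and all three statements apply to it.

### C. An illustration

For $\Sigma=I$ we have $a=\alpha$ and $c=1-\sqrt{\alpha/2}$. Also $e_{\rm svd}$ tends to $(1+\sqrt\alpha)^2$, the upper edge of the Marchenko–Pastur law. The formulas give the following limits.

| $\alpha$ | $0^+$ | 0.1 | 0.5 | 1 | 1.5 | $2^-$ | $2^+$ |
|---|---|---|---|---|---|---|---|
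| Density $\theta$ of $G$ | 0.50 | 0.58 | 0.71 | 0.83 | 0.94 | 1 | – |
| $e_{\rm clus}$ | 1 | 1 | 1 | 1 | 1 | 1 | 5.83 |
| $e_{\rm cnvx}$ | 1 | 1.06 | 1.35 | 1.83 | 2.40 | 3 | 5.83 |
| $e_{\rm svd}$ | 1 | 1.73 | 2.91 | 4 | 4.95 | 5.83 | 5.83 |

The formulas have a simple interpretation. If the basis vectors $XW$ were orthonormal, the best coefficients would be positive parts of inner products, and half of them would vanish. The optimal $W$ keeps the basis nearly orthonormal but shortens the sum of the basis vectors by the factor $c$. This widens the cone they generate and shifts each inner product by $t\tau$ before its positive part is taken. As $\alpha$ approaches 2, the cone opens into a half-space.

## III. Analysis of the Fit

*Proof of Theorem 1.* The limit of $e_{\rm cnvx}$ in (A) follows from Propositions 7 and 8 below. Proposition 9 treats K-means, and Cluster-NMF for $\alpha<2$. Proposition 10 gives (B). □

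We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $|\cdot|_1$ for the sum of the absolute values of the entries. Constants $C$ depend only on the model, and error terms are uniform over the matrices being quantified. We write

$$B\simeq B'\ \text{ if }\ \|B-B'\|^2=o(k),\qquad B\simeq_*B'\ \text{ if }\ \|B-B'\|_*=o(k).$$

We use the following inequalities without comment:

$$\|BB'\|_*\le\|B\|\|B'\|,\qquad \|B\|_*\le\sqrt{\operatorname{rank}B}\,\|B\|,\qquad |\langle B,B'\rangle|\le\|B\|_*\|B'\|_{\rm op}.$$

Let $J=\mathbf 1\mathbf 1^T/n$. We work on the event $\|X\|_{\rm op}\le C$, which holds w.h.p. Put $\mu=\mathbb E(z+t)_+$ and $\kappa=\operatorname{Var}(z+t)_+$. Gaussian integration by parts and Eq. (3) give

$$\mathbb E\,z(z+t)_+=\theta,\qquad \mathbb E(z+t)_-=\mu-t=c^2\mu,\qquad \kappa+c^2\mu^2=\theta. \tag{4}$$

### A. Nonnegative combinations of the data

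The first proposition follows the method of [7], in which a Gaussian comparison bound is matched by a message passing iteration.

**Proposition 3:** Let $\alpha<2$. W.h.p. $\|X\mathbf w\|\ge(c-o(1))\|\mathbf w\|$ for all $\mathbf w\ge0$, and there is a unit vector $\mathbf v\ge0$ with $\|X\mathbf v\|=c+o(1)$ and $\|\mathbf v\|_\infty^2=o(1/k)$.

*Proof.* Let $\lambda>0$ attain the maximum in Eq. (2), and put $L=\Sigma(\Sigma+\lambda I)^{-1}$. Stationarity gives

$$\mathbb E\frac{S^2}{(S+\lambda)^2}=\frac\alpha2,\qquad c^2=\lambda^2\,\mathbb E\frac{S}{(S+\lambda)^2}.$$

Let $\mathbf w$ range over the nonnegative unit vectors, and $\mathbf u$ over the image of the unit ball under $\Sigma^{1/2}$. Gordon's min-max inequality, in the form given in [11], states that

$$\mathbb P\big(\min_{\mathbf w}\max_{\mathbf u}\sqrt p\,\mathbf u^TA\mathbf w<x\big)\le2\,\mathbb P\big(\min_{\mathbf w}\max_{\mathbf u}(\boldsymbol\xi^T\mathbf u+\|\mathbf u\|\mathbf h^T\mathbf w)\le x\big),$$

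where $\boldsymbol\xi,\mathbf h$ are independent standard Gaussian vectors. On the right, choose $\mathbf u=L\boldsymbol\xi/\|\Sigma^{-1/2}L\boldsymbol\xi\|$ and use $\mathbf h^T\mathbf w\ge-\|\mathbf h_-\|$. The resulting lower bound, divided by $\sqrt p$, converges to

$$\frac\lambda c\Big(\mathbb E\frac S{S+\lambda}-\frac\alpha2\Big)=c.$$

This proves the first claim.

For the second claim, start from $\mathbf q^0=\sqrt{p/n}\,\mathbf 1$ and $\mathbf b^0=A\mathbf q^0$, and iterate

$$\mathbf h^{\ell+1}=A^TL\mathbf b^\ell-\frac{\operatorname{Tr}L}p\mathbf q^\ell,\qquad \mathbf q^{\ell+1}=\frac2\alpha\mathbf h^{\ell+1}_-,\qquad \mathbf b^{\ell+1}=A\mathbf q^{\ell+1}+\frac n{\alpha p}L\mathbf b^\ell.$$

This is approximate message passing with uniformly Lipschitz maps. By state evolution [12, Theorem 1], uniformly pseudo-Lipschitz functions of finitely many iterates concentrate around their expectations in a Gaussian model. In that model the coordinates are i.i.d., centered and jointly Gaussian across iterations, with

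$$\operatorname{Cov}(b^\ell,b^{\ell'})=\lim\mathbb E\langle\mathbf q^\ell,\mathbf q^{\ell'}\rangle/p,\qquad \operatorname{Cov}(h^{\ell+1},h^{\ell'+1})=\tfrac\alpha2\operatorname{Cov}(b^\ell,b^{\ell'}).$$

Hence $\operatorname{Var}b^\ell=1$ for all $\ell$. If $\rho_\ell=\operatorname{Cov}(b^\ell,b^{\ell-1})=\cos\omega$, and $z,z'$ are standard normals with this correlation, then

$$\rho_{\ell+1}=2\,\mathbb E z_-z'_-=\cos\omega+(\sin\omega-\omega\cos\omega)/\pi.$$

So $\rho_\ell$ increases to 1. For fixed $\ell\ge1$, the last equation of the iteration gives

$$\frac{\|X\mathbf q^\ell\|^2}{\|\mathbf q^\ell\|^2}\to\mathbb E\Big[S\Big(1-\frac{2\rho_\ell S}{S+\lambda}+\frac{S^2}{(S+\lambda)^2}\Big)\Big],$$

which tends to $c^2$ as $\ell\to\infty$.

Given $\varepsilon>0$, take $\ell$ large, cap the entries of $\mathbf q^\ell$ at a large constant, and normalize. W.h.p. this gives a unit vector $\mathbf v\ge0$ with $\|X\mathbf v\|\le c+\varepsilon$ and $\|\mathbf v\|_\infty^2\le C_\varepsilon/n$. Since $k=o(n)$, we can let $\varepsilon\to0$ slowly. □

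**Proposition 4:** Let $\alpha<2$. W.h.p., whenever $W,G\ge0$, the columns of $W$ have unit norm, and $M=WG^T$ has $\Gamma(M)\ge0$, we have

$$\|G\|^2\le\|M\|^2\le Ck,\qquad \sum_j|\mathbf w_j|_1|\mathbf g_j|_1\le Cn\sqrt k. \tag{5}$$

After reordering the columns, we can write $W=(W_1,W_2)$ and $G=(G_1,G_2)$ with $|W_1|_1+|G_2|_1\le Ck^{3/4}\sqrt n$.

*Proof.* We have $\|XM\|^2\le2\langle X,XM\rangle\le C\sqrt k\|XM\|$. The columns of $M$ are nonnegative, so Proposition 3 gives $\|M\|^2\le Ck$. Nonnegativity also gives

$$\|M\|^2=\sum_{j,l}\langle\mathbf w_j,\mathbf w_l\rangle\langle\mathbf g_j,\mathbf g_l\rangle\ge\|G\|^2.$$

The sum in Eq. (5) equals $\mathbf 1^TM\mathbf 1\le n\|M\|$. By Cauchy–Schwarz, $\sum_j\min(|\mathbf w_j|_1,|\mathbf g_j|_1)\le Ck^{3/4}\sqrt n$. Put $j$ in the first group when $|\mathbf w_j|_1\le|\mathbf g_j|_1$. □

### B. Removing the dependence on the data

The matrices $W_1$ and $G_2$ depend on $X$, but after rounding they take few values. We show that they can be treated as fixed, at the cost of a small change in $X$.

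Fix $\delta\to0$ with $\delta\ge k^{-1/10}$. A *grid matrix* is a nonnegative matrix with $n$ rows and at most $k$ columns, possibly none, whose entries are multiples of $\delta/\sqrt n$ and sum to at most $\delta^2k\sqrt n$. The number of grid matrices is at most

$$(k+1)\binom{nk+\lfloor\delta nk\rfloor}{nk}=e^{o(nk)}.$$

Rounding entries down to multiples of $\delta/\sqrt n$ changes each column by at most $\delta$ in norm. It turns $W_1$ and $G_2$ into grid matrices.

Let $(U,V)$ be a pair of grid matrices. Let $P$ be the orthogonal projector onto the column space of $U$, and $T$ the orthogonal projector onto the span of $\mathbf 1$ and the columns of $V$. Write $r=\operatorname{rank}P$ and $s=\operatorname{rank}T$. Put $\sigma_l=\tau\sqrt{P_{ll}}$, so that $n\|\boldsymbol\sigma\|^2=ar+o(k)$. Given an $n\times n$ matrix $N=PN$, define

$$Y=(N+t\boldsymbol\sigma\mathbf 1^T)_+-\mu\boldsymbol\sigma\mathbf 1^T,\qquad \Psi=(N+t\boldsymbol\sigma\mathbf 1^T)_-.$$

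By Eq. (4),

$$N-Y=c^2\mu\,\boldsymbol\sigma\mathbf 1^T-\Psi. \tag{6}$$

For $\eta>0$, let $D$ be the pseudoinverse of $U$ after its singular values below $\eta$ are set to zero. Let $\beta_j$ be the norm of row $j$ of $D$, and put

$$\Xi=(DN+t\tau\boldsymbol\beta\mathbf 1^T)_--c^2\mu\tau\boldsymbol\beta\mathbf 1^T.$$

Call $U$ *disjoint* if it has at least $k/2$ columns, all nonzero and with disjoint supports. In that case let $H$ be $U$ with normalized columns, and put $Z=H^TN/\tau$. With scalars added entrywise,

$$P=HH^T,\qquad \boldsymbol\sigma=\tau H\mathbf 1,\qquad Y=\tau H\big((Z+t)_+-\mu\big),\qquad \Psi=\tau H(Z+t)_-. \tag{7}$$

**Proposition 5:** W.h.p., for every pair $(U,V)$ there are matrices $X'\simeq X$ and $N=PN$ satisfying (a) and, if $\alpha<2$, also (b)–(d).

(a) $\|X'\|_{\rm op}\le C$. With $K=X'^TX'$, both $\|PKP-P\|_{\rm op}$ and $\|TKT-T\|_{\rm op}$ are $o(1)$. Moreover $PK\simeq P+N$ and $NP\simeq NT\simeq0$.

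(b) $\|Y\|_{\rm op}\le C$, $\ YP\simeq YT\simeq0$, $\ \|Y\|^2=a\kappa r+o(k)$, and $\langle N,Y\rangle=a\theta r+o(k)$.

(c) For each fixed $\eta\in\{1/2,1/3,\dots\}$ and large $n$, we have $\|\Xi\|_{\rm op}\le C/\eta$, $\ \Xi P\simeq0$, and
$$\sum_j\big[(DY\Xi^T)_{jj}+ac^2\mu^2\beta_j^2\big]_+=o(k).$$

(d) If $U$ is disjoint, the empirical distribution of the entries of $Z$ converges to $N(0,1)$, and each row of $Z$ has at least $n/3$ positive entries. Moreover, every $r\times n$ matrix $\Delta$ satisfies
$$c^2\mu|\Delta|_1\le\sum_{j,i}|\Delta_{ji}|(Z_{ji}+t)_-+C\sqrt n\,\|\Delta\|_*.$$

*Proof.* It suffices to show that, for each fixed pair, the choice $X'=X$ works with probability at least $1/2$. Indeed, by Gaussian isoperimetry [13], $A$ then lies within distance $x$ of a matrix that works, except with probability $e^{-px^2/2}$. There are $e^{o(nk)}$ pairs, so a union bound succeeds with some $x^2=o(k)$.

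Fix the pair, and let the columns of $B$ be an orthonormal basis of the range of $P$. Concentration of Gaussian quadratic forms and a net argument [14] give, w.h.p.,

$$(AB)^T\Sigma(AB)=I+o(1),\qquad (AB)^T\Sigma^2(AB)=p\tau^2(I+o(1))$$

in operator norm, because $r=o(p)$. The same holds for a basis of the range of $T$.

Let $O$ be the orthonormal factor in the polar decomposition of $\Sigma AB$. It is independent of $A(I-P)$. Take an independent $r\times n$ standard Gaussian matrix $Z_0$, and put

$$Z_1=\sqrt p\,O^TA(I-P)+Z_0P,\qquad N=\tau BZ_1.$$

Then $Z_1$ is standard Gaussian, and $B^TK(I-P)=\tau(I+o(1))Z_1(I-P)$. Thus $PK\simeq P+N(I-P)$.

Each of $N$, $Y$ and $\Xi$ has i.i.d. centered columns of expected squared norm $O(k/n)$, for fixed $\eta$. After right multiplication by $P$ or $T$, the expected squared Frobenius norm is therefore $O(k^2/n)=o(k)$. This completes (a) and proves the corresponding claims in (b) and (c).

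For unit vectors $\mathbf x,\mathbf y$, the variables $\mathbf x^TY\mathbf y$ and $\mathbf x^T\Xi\mathbf y$ are centered Lipschitz functions of $Z_1$, with constants $\tau$ and $\tau/\eta$. Gaussian concentration and a net argument give the operator norm bounds.

The quantities $\|Y\|^2$ and $\langle N,Y\rangle$ are sums of $n$ i.i.d. terms. The terms have means $\kappa\|\boldsymbol\sigma\|^2$ and $\theta\|\boldsymbol\sigma\|^2$, and second moments $O(\|\boldsymbol\sigma\|^4)$. Chebyshev's inequality completes (b).

For (c), let $\mathbf x$ and $\mathbf y$ now be corresponding columns of $N/\tau$ and $Y/\tau$. Integration by parts gives $\operatorname{Cov}(\mathbf y,\mathbf x)=\theta P$. Let $\Omega$ be the correlation matrix of $\mathbf x$, extended by the identity on coordinates of zero variance. The Hermite expansion of $(z+t)_+$ gives

$$\operatorname{Cov}(\mathbf y)=\sum_{q\ge1}\kappa_q\,P\circ\Omega^{\circ(q-1)},\qquad \kappa_q\ge0,\quad\sum_q\kappa_q=\kappa,$$

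where $\circ$ is the entrywise product. By the Schur product theorem, $(I-P)\circ\Omega^{\circ(q-1)}\succeq0$. Hence $\operatorname{Cov}(\mathbf y)\preceq\kappa I$.

Let $\mathbf d$ be a unit vector in the range of $P$, and put $\zeta=\mathbf d^T\mathbf x$. Since $(\zeta+t)_-=(\zeta+t)_+-\zeta-t$, Cauchy–Schwarz gives

$$\operatorname{Cov}\big(\mathbf d^T\mathbf y,(\zeta+t)_-\big)\le\kappa-\theta=-c^2\mu^2.$$

So $(DY\Xi^T)_{jj}$ has mean at most $-n\tau^2c^2\mu^2\beta_j^2$. As a sum of $n$ i.i.d. terms, it has standard deviation $O(\beta_j^2/\sqrt n)$. This proves (c) w.h.p. for each $\eta$, and hence for a list of values of $\eta$ that grows slowly with $n$.

In (d), $Z$ is standard Gaussian, so the first two claims hold w.h.p. Put $\xi_{ji}=(Z_{ji}+t)_-$ and let $\epsilon_{ji}$ be independent random signs. Symmetrization and contraction [13] give

$$\mathbb E\sup_{\|\Delta\|_*\le1}\sum(c^2\mu-\xi_{ji})|\Delta_{ji}|\le2\,\mathbb E\sup_{\|\Delta\|_*\le1}\sum\epsilon_{ji}\xi_{ji}\Delta_{ji}=2\,\mathbb E\|(\epsilon_{ji}\xi_{ji})\|_{\rm op}\le C\sqrt n.$$

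By Markov's inequality, the last claim of (d) holds with probability at least $3/4$. □

### C. Upper and lower bounds

Given $(U,V)$ and the matrices from Proposition 5, our dual certificate is

$$\Lambda=X'T+X'(P+PY)(I-T).$$

The matrix $X'-\Lambda=X'(I-P-PY)(I-T)$ has bounded operator norm. By Proposition 5(a,b),

$$PX'^T(X'-\Lambda)\simeq N-PY. \tag{8}$$

**Proposition 6:** Let $\alpha<2$, and assume the conclusions of Propositions 3 and 5. Suppose that $0\le M_0\le M$ entrywise, $\|M\|^2\le Ck$, $PM_0=M_0$, and $M(I-T)\simeq_*M_0(I-T)$. Then, with $\mathbf m=M\mathbf 1/n$,

$$\Gamma(M)\le s+(1+a\theta)r-\|XM(I-J)-\Lambda\|^2-c^2n\|\mathbf m-\mu\boldsymbol\sigma\|^2-2\langle M_0,\Psi\rangle+o(k). \tag{9}$$

*Proof.* Split $M=MJ+M(I-J)$ in Eq. (1). Since $MJ$ has rank at most one, $\langle X,XMJ\rangle=O(\sqrt k)$. Completing the square gives

$$\Gamma(M)=\|\Lambda\|^2+2\langle X-\Lambda,XM(I-J)\rangle-n\|X\mathbf m\|^2-\|XM(I-J)-\Lambda\|^2+o(k).$$

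We estimate the first three terms. Since $\langle P,PY\rangle=\langle P,YP\rangle=o(k)$,

$$\|\Lambda\|^2\le s+\|P+PY\|^2+o(k)\le s+r+a\kappa r+o(k).$$

In the second term, both copies of $X$ can be replaced by $X'$ at a cost of $o(k)$, because $X\simeq X'$ and $XM\simeq_*X'M$. The factor $I-T$ in $X'-\Lambda$ absorbs $I-J$, and lets us replace $M$ by $M_0$. Eqs. (8) and (6), with $PM_0=M_0\le M$, then give

$$\langle X-\Lambda,XM(I-J)\rangle=\langle N-Y,M_0\rangle+o(k)\le c^2\mu n\langle\boldsymbol\sigma,\mathbf m\rangle-\langle M_0,\Psi\rangle+o(k).$$

For the third term, $\mathbf m\ge0$ gives $n\|X\mathbf m\|^2\ge c^2n\|\mathbf m\|^2-o(k)$. Finally,

$$2c^2\mu n\langle\boldsymbol\sigma,\mathbf m\rangle-c^2n\|\mathbf m\|^2=ac^2\mu^2r-c^2n\|\mathbf m-\mu\boldsymbol\sigma\|^2+o(k).$$

Adding these estimates and using $\kappa+c^2\mu^2=\theta$ proves Eq. (9). □

**Proposition 7:** If $\alpha<2$, then w.h.p. $e_{\rm cnvx}\le1+a\theta+o(1)$.

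*Proof.* Let $M=WG^T$ be as in Proposition 4. Round $W_1$ and $G_2$ down to $U$ and $V$, and put $M_0=UG_1^T$. Then $0\le M_0\le M$. Since $V^T(I-T)=0$,

$$(M-M_0)(I-T)=\big[(W_1-U)G_1^T+W_2(G_2-V)^T\big](I-T),$$

which has nuclear norm at most $C\delta k$. So Eq. (9) applies. Its three subtracted terms are nonnegative, and $r+s\le k+1$. □

**Proposition 8:** If $\alpha<2$, then w.h.p. $e_{\rm cnvx}\ge1+a\theta-o(1)$.

*Proof.* Take $\mathbf v$ from Proposition 3. Divide its coordinates into $k$ groups, each carrying squared norm $(1+o(1))/k$. Let the columns of $W$ be the restrictions of $\sqrt k\,\mathbf v$ to these groups. Then $W\mathbf 1=\sqrt k\,\mathbf v$ and $|W|_1\le\sqrt{nk}$.

Rounding $W$ down gives a disjoint grid matrix $U$ with $r=k$ and $H\simeq W$. Apply Proposition 5 with $V$ empty, and choose

$$G^T=H^T+\tau(Z+t)_+.$$

By Eq. (7), $WG^T=M'+M''$, where $M'=WH^T(I+Y)$ and $M''=\tau\mu\sqrt k\,\mathbf v\mathbf 1^T$.

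We have $XM'\simeq X'(P+Y)$, and both sides have rank at most $k$. Proposition 5(a,b) therefore gives

$$\langle X,XM'\rangle=\langle P+N,P+Y\rangle+o(k)=(1+a\theta)k+o(k),\qquad \|XM'\|^2=(1+a\kappa)k+o(k).$$

The rank-one matrix $XM''$ has squared norm $ac^2\mu^2k+o(k)$. Its inner products with $X$ and $XM'$ are $O(\sqrt k)$, since these matrices have bounded operator norm. Hence

$$\Gamma(WG^T)/k=2(1+a\theta)-(1+a\kappa)-ac^2\mu^2+o(1)=1+a\theta+o(1).\qquad\square$$

### D. K-means, Cluster-NMF and the regime $\alpha>2$

**Proposition 9:** For every $\alpha$, $e_{\rm km}\to1$ in probability. If $\alpha<2$, then w.h.p. $\Gamma(WG^T)\le k+o(k)$ for every Cluster-NMF factorization, and also for every Convex-NMF factorization in which $G$ has $o(nk)$ nonzero entries.

*Proof.* A partition into $k$ clusters explains $\|XH\|^2$, where $H$ is its indicator matrix with normalized columns. Since $|H|_1\le\sqrt{nk}$, it rounds down to a grid matrix $V$. By Proposition 5(a), $XH\simeq X'V$ and $\|X'V\|^2=k+o(k)$.

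For the other claims we may assume $\Gamma\ge0$ and rescale $W$ to have unit columns. In Cluster-NMF this gives $\mathbf g_j=\|\mathbf g_j\|\mathbf w_j$. Cauchy–Schwarz and Eq. (5) then yield

$$|G|_1^2\le\Big(\sum_j\|\mathbf g_j\|\Big)\sum_j|\mathbf w_j|_1|\mathbf g_j|_1\le Cnk^{3/2}.$$

If instead $G$ has $o(nk)$ nonzero entries, then $\|G\|^2\le Ck$ gives $|G|_1=o(k\sqrt n)$. In either case, for $\delta\to0$ slowly enough, $G$ rounds down to a grid matrix $V$. Apply Eq. (9) with $U$ empty and $M_0=0$. □

The next construction adapts the one for Semi-NMF in [5, Theorem 1].

**Proposition 10:** If a matrix $X$ has a strictly positive null vector, then $e_{\rm clus}\ge(1-1/k)e_{\rm svd}$. For $\alpha>2$, such a vector exists w.h.p.

*Proof.* Let $X\mathbf u=0$ with $\mathbf u>0$. Let $Q$ contain the leading $k-1$ right singular vectors of $X$. Choose a $(k-1)\times k$ matrix $B$ with $BB^T=I$ and $B\mathbf 1=0$. For large $x$, the matrix $G=QB+x\mathbf u\mathbf 1^T$ is strictly positive, and $XGG^T=XQQ^T$.

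By Wendel's theorem [9], the columns of $X$ lie in a common half-space through the origin with probability $2^{1-n}\sum_{i<p}\binom{n-1}i$. For $\alpha>2$ this tends to zero. Outside that event the columns generate $\mathbb R^p$ as a cone, so $-X\mathbf 1=X\mathbf w$ for some $\mathbf w\ge0$. Take $\mathbf u=\mathbf 1+\mathbf w$. □

## IV. Sparsity of the Optimal Factors

We prove Theorem 2 by studying near-equality in Eq. (9). Fix any sequence of matrices $X$ for which Propositions 3–5 hold, and any sequence of pairs $(W,G)$ as in the theorem. The remaining arguments are deterministic. Uniformity follows because the sequences are arbitrary.

### A. Near-orthogonality of $W$

**Proposition 11:** In Proposition 6, suppose also that $\operatorname{rank}M\le k$, $r+s\le k+1$, and $\Gamma(M)\ge(1+a\theta)k-o(k)$. Then $r=k-o(k)$, the three subtracted terms in Eq. (9) are $o(k)$, and

$$M_0\simeq_*P+PY. \tag{10}$$

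*Proof.* The first two claims follow from $s+(1+a\theta)r\le k+1+a\theta r$. In particular $s=o(k)$, so multiplying a matrix of norm $O(\sqrt k)$ by $T$ or $J$ gives nuclear norm $o(k)$. Hence

$$X'M_0\simeq_*XM(I-J)\simeq_*\Lambda\simeq_*X'(P+PY).$$

The middle step uses $XM(I-J)\simeq\Lambda$ and the fact that both sides have rank $O(k)$. Since $X'$ is nearly an isometry on the range of $P$, Eq. (10) follows. □

The upper bound mainly used the nonnegativity of the product $WG^T$. We now use that of $G$ to show that its columns have large means. The constraint on $\mathbf m$ then leaves no room for the columns of $W$ to overlap.

**Proposition 12:** There is a set $\mathcal I$ of $k-o(k)$ columns of $W_1$ such that

$$\max_{j\in\mathcal I}\sum_{l\in\mathcal I\setminus\{j\}}\langle\mathbf w_j,\mathbf w_l\rangle=o(1). \tag{11}$$

*Proof.* Take $U,V,M_0$ as in Proposition 7, so that Proposition 11 applies. The number $k_1$ of columns of $U$ is $k-o(k)$. For these columns put $\gamma_j=|\mathbf g_j|_1/(n\tau\mu)$. We first show that

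$$\sum_j(1-\gamma_j)_+=o(k). \tag{12}$$

Since $\|U\|^2\le k$, it suffices to do so along subsequences on which the empirical distribution of the $k_1$ singular values of $U$ has a weak limit $\nu$.

*Step 1: $U$ has few small singular values.* Fix $\eta$ as in Proposition 5(c), and put $E=DU$. Both $E$ and $P-UD$ are orthogonal projectors. Pair Eq. (10) with $P-UD$ and use $YP\simeq0$. This gives

$$r-\operatorname{rank}E=\langle(P-UD)U,G_1\rangle+o(k)\le C\eta k+o(k).$$

Letting $\eta\to0$ shows that $\nu(\{0\})=0$.

Multiplying Eq. (10) by $D$ gives $EG_1^T\simeq_*D+DY$. Pairing this with $D=DP$ gives $\|D\|^2\le\|G\|\|D\|+o(k)$. So $\|D\|^2\le Ck+o(k)$, with $C$ independent of $\eta$. It follows that $\int x^{-2}\,d\nu(x)<\infty$, and therefore

$$\chi(\eta):=\eta^{-1}\nu([0,\eta])^{1/2}\to0\quad\text{as }\eta\to0.$$

The rank of $I-E$ is at most $\eta^2\chi(\eta)^2k+o(k)$. Consequently

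$$\|G_1^T-D-DY\|_*\le C\eta\chi(\eta)k+o(k). \tag{13}$$

*Step 2: the columns of $G$ have large means.* Let $\Xi^\circ$ keep the rows of $\Xi$ with $\gamma_j<\beta_j$, and be zero in the other rows. Since $G\ge0$ and $\Xi_{ji}\ge-c^2\mu\tau\beta_j$,

$$\langle G_1^T,\Xi^\circ\rangle\ge-ac^2\mu^2\sum_{\gamma_j<\beta_j}\beta_j\gamma_j-o(k).$$

On the other hand, $\langle D,\Xi^\circ\rangle=\langle D,\Xi^\circ P\rangle=o(k)$. So Eq. (13) and Proposition 5(c) give

$$\langle G_1^T,\Xi^\circ\rangle\le-ac^2\mu^2\sum_{\gamma_j<\beta_j}\beta_j^2+C\chi(\eta)k+o(k).$$

Thus $\sum_j\beta_j(\beta_j-\gamma_j)_+\le C\chi(\eta)k+o(k)$.

The columns of $U$ have norm at most 1, so $\beta_j\ge E_{jj}$, where $0\le E_{jj}\le1$. The function $x\mapsto x(x-\gamma_j)_+$ is nondecreasing for $x\ge0$ and 2-Lipschitz on $[0,1]$. Hence

$$\sum_j(1-\gamma_j)_+\le\sum_j\beta_j(\beta_j-\gamma_j)_++2\operatorname{rank}(I-E).$$

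Dividing by $k$, letting $n\to\infty$ and then $\eta\to0$, we obtain Eq. (12).

*Step 3: conclusion.* By Eq. (12), $\gamma_j\ge1-o(1)$ on a set $\mathcal I$ of $k-o(k)$ indices. Entrywise,

$$\mathbf m\ge(1-o(1))\,\tau\mu\sum_{j\in\mathcal I}\mathbf w_j.$$

Proposition 11 gives $n\|\mathbf m-\mu\boldsymbol\sigma\|^2=o(k)$, so $\|\mathbf m\|^2=\tau^2\mu^2(k+o(k))$. Therefore $\|\sum_{j\in\mathcal I}\mathbf w_j\|^2\le k+o(k)$. The diagonal terms of this square contribute $k-o(k)$, so its nonnegative off-diagonal terms sum to $o(k)$. Removing another $o(k)$ indices gives Eq. (11). □

### B. Proof of Theorem 2

*Part (A).* In each row of $W_{\mathcal I}$, keep one largest entry and set the others to zero. The squared norm removed from column $j$ is at most the corresponding sum in Eq. (11). Round the result down. This gives a new grid matrix $U\le W_{\mathcal I}$, which is disjoint, and each of its columns is within $o(1)$ of the corresponding column of $W$. Hence $H\simeq W_{\mathcal I}$. Padding $H$ with $o(k)$ zero columns proves (A).

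*Part (B).* Apply Propositions 5, 6 and 11 again, with this $U$, with $V$ empty, and with $M_0=UG_{\mathcal I}^T\simeq_*M$. The matrix $H^TU$ is diagonal with entries $1-o(1)$. Multiply Eq. (10) by $H^T$ and use Eq. (7). Since $\|\tau\mu\mathbf 1\mathbf 1^T\|_*=O(\sqrt k)$ for this $r\times n$ constant matrix, we obtain

$$\Delta:=G_{\mathcal I}^T-H^T-\tau(Z+t)_+\simeq_*0.$$

On entries where $Z+t<0$, we have $|\Delta|\le G_{\mathcal I}^T+H^T$. Thus

$$\tau\sum_{j,i}|\Delta_{ji}|(Z_{ji}+t)_-\le(1+o(1))\langle M_0,\Psi\rangle+\langle P,\Psi\rangle.$$

The first term on the right is $o(k)$ by Proposition 11. The second is $o(k)$ by Eq. (6), because $NP\simeq YP\simeq0$ and $\|\boldsymbol\sigma\mathbf 1^T\|_*=O(\sqrt k)$.

Proposition 5(d) now gives $|\Delta|_1=o(k\sqrt n)$. Also $|H|_1\le\sqrt{nk}$. Since $\tau$ has order $n^{-1/2}$,

$$\sum_{j\in\mathcal I}\sum_i\big|G_{ij}/\tau-(Z_{ji}+t)_+\big|=o(nk).$$

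The remaining columns contain $o(nk)$ entries, so (B) follows.

*Part (C).* By (B), at least $(\theta-o(1))nk$ entries of $G$ are positive. For the reverse bound, put

$$R=(XW_{\mathcal I})^T(X-XM).$$

The KKT conditions for $G$ state that $R\le0$, and that $R_{ji}=0$ whenever $G_{ij}>0$.

Eq. (11) gives $\|W_{\mathcal I}\|_{\rm op}\le1+o(1)$, so $XW_{\mathcal I}\simeq X'H$. Proposition 11 gives $(X-XM)(I-J)\simeq X'-\Lambda$. By Eqs. (6)–(8),

$$R(I-J)\simeq(X'H)^T(X'-\Lambda)\simeq\tau\big(c^2\mu-(Z+t)_-\big).$$

Each row of $RJ$ is constant. So there are numbers $b_j$ and $f_{ji}$ with

$$R_{ji}/\tau=b_j-(Z_{ji}+t)_-+f_{ji},\qquad \sum_{j,i}f_{ji}^2=o(nk).$$

In each row, $Z_{ji}>0$ for at least $n/3$ indices $i$. At these indices $R_{ji}\le0$ implies $(b_j)_+\le|f_{ji}|$. Hence $\sum_j(b_j)_+^2=o(k)$.

If $G_{ij}>0$, then $R_{ji}=0$, and so $(Z_{ji}+t)_-\le(b_j)_++|f_{ji}|$. For fixed $\varepsilon>0$, only $o(nk)$ positive entries can therefore have $Z_{ji}+t<-\varepsilon$. The fraction of positive entries is at most $\mathbb P(z+t\ge-\varepsilon)+o(1)$. Letting $\varepsilon\to0$ proves (C). □

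## V. Additional Remarks

### A. Sparsity and the spectrum

Within our model, the prediction of [2] that flatter spectra give sparser solutions is correct for $G$. The function $S\mapsto\lambda S/(\lambda+S)$ is concave. Making the covariance spectrum flatter in the convex order can therefore only increase $c$, by Eq. (2), and decrease $\theta$, by Eq. (3). Decreasing $\alpha$ has the same effect.

The limiting density nevertheless stays above $1/2$, even as $\alpha\to0$ and $X^TX$ approaches the identity. These nonzero entries are needed for the fit. By Proposition 9, forcing $G$ to have vanishing density removes the whole asymptotic advantage of Convex-NMF over K-means.

### B. Centering and signs

Centered data satisfy $X\mathbf 1=0$. By Proposition 10, centering makes Convex-NMF and Cluster-NMF match the SVD asymptotically for every $\alpha$, using factors that have no zero entries.

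The singular values alone do not determine the fit. Take $\Sigma=I$ and $1<\alpha<2$. Almost surely $X$ has a null vector with no zero entry, and multiplying the columns of $X$ by its signs produces a positive null vector. The singular values are unchanged, but the limit of $e_{\rm cnvx}$ rises from $1+\alpha\theta$ to $(1+\sqrt\alpha)^2$.

### C. Computing a near-optimal factorization

For $\alpha<2$ and any fixed $\varepsilon>0$, the proofs give a polynomial-time method that w.h.p. reaches $(1+a\theta-\varepsilon)k$. Compute $\mathbf v$ by a fixed number of steps of the iteration in Proposition 3, split it into $k$ groups as in Proposition 8, and solve for $G$ by nonnegative least squares.

Any balanced grouping works. A near-optimal $W$ that resembles a cluster indicator is therefore not by itself evidence that the data contain clusters.

## VI. Conclusions

We have found the optimal fit of Convex-NMF with many factors on Gaussian data, on both sides of the threshold $n=2p$. Below the threshold, $W$ is asymptotically a weighted cluster indicator, the fraction of nonzero entries of $G$ is $\theta>1/2$, and each factor explains $1+a\theta$. Above it, the constraints of Convex-NMF and Cluster-NMF cost nothing to leading order.

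The results concern global optima and near-optima, so they need not describe the output of multiplicative updates. The datasets of [2] lie outside our model, and the similarity of their densities to ours is only suggestive. The critical case $\alpha=2$, fixed $k\ge2$, and data with planted clusters remain open.

## References

[1] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[2] C. Ding, T. Li, and M. I. Jordan, "Convex and semi-nonnegative matrix factorizations," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, pp. 45–55, 2010.

[3] A. Cutler and L. Breiman, "Archetypal analysis," *Technometrics*, vol. 36, pp. 338–347, 1994.

[4] Z. Yuan and E. Oja, "Projective nonnegative matrix factorization for image compression and feature extraction," in *Proc. Scandinavian Conf. Image Analysis*, 2005.

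[5] N. Gillis and A. Kumar, "Exact and heuristic algorithms for semi-nonnegative matrix factorization," *SIAM J. Matrix Analysis and Applications*, vol. 36, 2015. arXiv:1410.7220.

[6] H. Javadi and A. Montanari, "Non-negative matrix factorization via archetypal analysis," arXiv:1705.02994, 2017.

[7] A. Montanari and E. Richard, "Non-negative principal component analysis: Message passing algorithms and sharp asymptotics," *IEEE Trans. Information Theory*, vol. 62, 2016. arXiv:1406.4775.

[8] D. Amelunxen and M. Lotz, "Gordon's inequality and condition numbers in conic optimization," arXiv:1408.3016, 2014.

[9] J. G. Wendel, "A problem in geometric probability," *Mathematica Scandinavica*, vol. 11, pp. 109–111, 1962.

[10] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization," *Electronic J. Statistics*, vol. 7, pp. 3004–3056, 2013.

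[11] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. Conf. Learning Theory*, 2015.

[12] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Information and Inference*, vol. 9, 2020. arXiv:1708.03950.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
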